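# Cutting Planes for Nonconvex Optimization: High-Accuracy Complexity under the Unified Parametric Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function can be minimized with a number of gradients polynomial in the dimension $d$ and in $\log(1/\varepsilon)$. We ask whether this remains true under the unified parametric assumption of Riabinin, Khaled and Richtárik, where the negative gradient only has to point toward the *nearest* element of a set $\tilde S$ of minimizers. The answer is governed by the description length of $\tilde S$. We give a cutting-plane method whose gradient complexity is $d+1$ times the metric entropy of the family of possible sets $\tilde S$. It needs $O(md^2\log(1/\varepsilon))$ gradients when $\tilde S$ consists of $m$ points or $m$ group orbits, without any growth condition. We then prove that deterministic algorithms cannot avoid the factor $m$. In particular, they need $2^{d-2}$ queries to obtain $O(d^5)$ digits under the aiming condition, even when the set of minimizers is convex. This separates aiming exponentially from star-convexity and quasar-convexity.

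## 1 Introduction

Convexity provides two kinds of guarantees. Gradient descent reaches accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps in any dimension. Cutting-plane methods reach it with $O(d\log(1/\varepsilon))$ gradients, however badly conditioned the problem is (Nemirovski & Yudin, 1983).

The first guarantee extends to the aiming condition (Liu et al., 2023) and to the more general assumption of Riabinin et al. (2025). The second has been extended only to conditions in which every gradient points toward one fixed minimizer (Lee & Valiant, 2016; Anagnostides et al., 2025). Yet aiming was introduced because a fixed minimizer is unsuitable for overparametrized models. We study the second guarantee when the target moves with the query point.

**Problem statement.** We wish to solve $\min_{x\in\mathbb R^d}f(x)$ with few oracle queries. Our method queries gradients. Our lower bounds hold for the *local oracle*, which returns the germ of $f$ at the query point, and hence its value and all derivatives that exist there. In the lower bounds, an algorithm's output counts as its last query.

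We write $B_R$ for the closed ball of radius $R$ about the origin, $d_T(x)$ for the distance from $x$ to $T$, and $\Pi_T(x)$ for the set of points of $T$ nearest to $x$. The letter $C$ denotes absolute constants.

**The unified assumption.** We work in the smooth case of the framework of Riabinin et al. (2025).

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f$ attains its minimum $f^\star$ on a nonempty set $S$.

**Assumption 1.2** (Riabinin et al., 2025). There are a nonempty closed set $\tilde S\subseteq S$, constants $c_1>0$ and $c_2\ge0$, a progress function $P\ge0$, and a selection $\operatorname{proj}_{\tilde S}(x)\in\Pi_{\tilde S}(x)$ such that
$$\langle\nabla f(x),x-\operatorname{proj}_{\tilde S}(x)\rangle\ \ge\ c_1P(x)-c_2\qquad\text{for all }x\in\mathbb R^d .$$

For $P=f-f^\star$ and $c_2=0$, this is quasar-convexity when $\tilde S$ is a point and aiming when $\tilde S=S$. Our goal is a point with $P(x)\le c_2/c_1+\varepsilon$. The set $\tilde S$ is unknown, and we only specify its type.

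**Assumption 1.3.** The set $\tilde S$ belongs to a known family $\mathcal F$ of nonempty compact subsets of $B_R$.

A *$\delta$-net* of $\mathcal F$ is a collection of nonempty compact subsets of $B_R$ that approximates each member of $\mathcal F$ within Hausdorff distance $\delta$. Let $\mathcal N(\mathcal F,\delta)$ be the smallest size of such a net. Its logarithm is the metric entropy of $\mathcal F$.

**Our contributions.** Put $\mathcal L=\ln\big(2+LR^2/(c_1\varepsilon)\big)$.

1. For every $P$, $c_1$ and $c_2$, we reach the goal with at most $(d+1)\ln\mathcal N(\mathcal F,\delta)+1$ gradients, where $\ln(R/\delta)=O(\mathcal L)$ (Theorem 2.2). The bound is linear in $\mathcal L$ for finite sets, polytopes, group orbits and semialgebraic families.
2. For sets of $m$ points, deterministic algorithms need more than $m$ queries at high accuracy, already in dimension $\lfloor\log_2m\rfloor+3$ and with $c_1=1$, $c_2=0$ (Theorem 2.4). The complexity is therefore $m$ up to a factor $O(d^2\mathcal L)$. For the full aiming class it is exponential in $d$.
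3. For arbitrary compact $\tilde S$, even randomized algorithms cannot achieve $\mathrm{poly}(d,\mathcal L)$ queries (Theorem 2.6).

The rates of Riabinin et al. (2025) depend on $\tilde S$ only through distances to it. Our results show that its size becomes decisive at high accuracy.

### 1.1 Brief literature review

**A fixed target.** Quasar-convexity was introduced by Hardt et al. (2018), and Hinder et al. (2020) gave nearly optimal dimension-free rates for it. Lee & Valiant (2016) minimize star-convex functions in polynomial time from function values. Anagnostides et al. (2025) give polynomial-time ellipsoid methods for quasar-convex functions and under the Minty condition. These two papers are the closest to ours. Both rely on a single point that survives every cut.

**A moving target.** Liu et al. (2023) introduced aiming, verified it locally for wide neural networks, and showed by example that it does not imply quasar-convexity. Acceleration under related conditions is studied by Gupta & Wojtowytsch (2024), Hermant (2026) and Tyurin et al. (2026). To our knowledge, all previous bounds for a moving target are polynomial in $1/\varepsilon$ or in a condition number, and no exponential separation from quasar-convexity was known.

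**Origins of our techniques.** Eliminating hypotheses by majority goes back to the halving algorithm (Littlestone, 1988). Centerpoints are due to Rado (1946); see Basu & Oertel (2017) for their use in optimization. Chen et al. (2024) and Haslebacher et al. (2025) use Brouwer's theorem to find balanced queries for contraction maps. We adapt that idea to hypotheses that are whole sets.

The nested valleys in our lower bound resemble Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012). The device of choosing a center off all lines through two queries, and then interpolating along rays, appears in Example 1.5 of Lee & Valiant (2016). We need a quantitative version with many centers.

## 2 Main Theory & Results

We first explain how to cut when the target moves. We then state the convergence theorem, the lower bounds and a stochastic extension. All proofs are in the appendix.

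### 2.1 Discussion of Assumption 1.2

If $P(x)>c_2/c_1$, the halfspace $\{y:\langle\nabla f(x),y-x\rangle<0\}$ contains a point of $\tilde S$ nearest to $x$. Different queries concern different points of $\tilde S$, so intersecting the halfspaces may discard all of them.

We therefore localize the *set* $\tilde S$. At a query $x$, each candidate set proposes its own nearest point, and we want $x$ to be central among these proposals. The proposals depend on $x$, so this is a fixed-point problem.

**Lemma 2.1** (Centerpoints of sets). Let $\mathcal H$ be a nonempty finite collection of nonempty compact subsets of $B_R$. There is $x\in B_R$ such that, for every $g\in\mathbb R^d$, at least $|\mathcal H|/(d+1)$ of the sets $T\in\mathcal H$ have a point $q\in\Pi_T(x)$ with $\langle g,q-x\rangle\ge0$.

**The method.** Fix $\alpha\in(0,1]$ and a smallest $\alpha^2R$-net $\mathcal H_0$ of $\mathcal F$. For $k=0,1,\dots$, while $\mathcal H_k\neq\emptyset$:

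1. Let $x^k$ be the point given by Lemma 2.1 for $\mathcal H_k$, and query $g^k=\nabla f(x^k)$.
2. Record $y^k=x^k+\frac\alpha Lg^k$.
3. Form $\mathcal H_{k+1}$ by deleting each $T$ that has a point $q\in\Pi_T(x^k)$ with $\langle g^k,q-x^k\rangle\ge0$.

The small ascent step defining $y^k$ compensates for the discontinuity of projections. Because of it, no regularity of $P$ or $\tilde S$ is needed.

### 2.2 Main Convergence Theorem

**Theorem 2.2.** Under Assumptions 1.1–1.3, the method stops after
$$K\le(d+1)\ln\mathcal N(\mathcal F,\alpha^2R)+1$$
gradient queries, and
$$\min_{0\le k<K}P(y^k)\le\frac{c_2}{c_1}+\frac{18\alpha LR^2}{c_1}.$$

The choice $\alpha=\min\{1,c_1\varepsilon/(18LR^2)\}$ gives accuracy $c_2/c_1+\varepsilon$. If $P=f-f^\star$, then $K$ function values identify the best $y^k$. For this $P$, Riabinin et al. (2025) reach $2c_2/c_1+\varepsilon$ in $O(LR^2/(c_1^2\varepsilon))$ steps.

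#### 2.2.1 Special Cases

Call $\mathcal F$ *semialgebraic of format $(r,s,\Delta)$*, where $s,\Delta\ge2$, if its members have the form $\{x\in B_R:\Phi(x,\vartheta)\}$ with $\vartheta\in\mathbb R^r$. Here $\Phi$ is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\Delta$.

**Corollary 2.3.** Under Assumptions 1.1–1.3, accuracy $c_2/c_1+\varepsilon$ is reached within the following numbers of gradient queries.

| Type of $\tilde S$ | Queries |
|---|---|
| At most $m$ points | $O(md^2\mathcal L)$ |
| Polytope with at most $m$ vertices | $O(md^2\mathcal L)$ |
| At most $m$ orbits of a known compact group of orthogonal matrices | $O(md^2\mathcal L)$ |
| Semialgebraic of format $(r,s,\Delta)$ | $O\big(rd^2(\mathcal L+r\ln(s\Delta))\big)$ |

### 2.3 Lower bounds

Our second main result shows that the dependence on $\tilde S$ is unavoidable.

**Theorem 2.4.** Let $m\ge1$, $n=\lfloor\log_2m\rfloor+1$, $d\ge n+2$ and $L,R>0$. Put $\mu=Le^{-Cn^5}$ for a sufficiently large absolute constant $C$. For every deterministic algorithm with the local oracle, there is an $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f^\star=0$ such that:

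1. $S\subseteq B_R$ is the convex hull of a set $T$ of at most $m$ points, and $f\ge\mu\,d_S^2$.
2. For every closed $\tilde S$ with $T\subseteq\tilde S\subseteq S$, every $x$ and every $p\in\Pi_{\tilde S}(x)$,
$$\langle\nabla f(x),x-p\rangle\ge\tfrac32f(x).$$
3. Each of the first $m$ queries satisfies $f(x)\ge\mu R^2$.

Taking $\tilde S=T$ gives the first statement below. Taking $\tilde S=S$ and $m=2^{d-2}-1$ gives the second.

**Corollary 2.5.** Let $P=f-f^\star$, $c_1=1$ and $c_2=0$.

1. Suppose $d\ge\lfloor\log_2m\rfloor+3$ and $\ln(LR^2/\varepsilon)\ge C(1+\log m)^5$. The deterministic query complexity for $|\tilde S|\le m$ lies between $m$ and $O(md^2\mathcal L)$.
2. Suppose $d\ge3$ and $\ln(LR^2/\varepsilon)\ge Cd^5$. Minimizing smooth aiming functions with a convex set of minimizers requires at least $2^{d-2}$ deterministic queries.

The hard function has $n$ nested valleys. Entering the $j$-th requires a move that leaves the previous ones, so the cost doubles at each level. The function decreases along a curved vector field, which becomes almost radial after a geometric rescaling of the coordinates. With two extra coordinates, we realize this field at all queries simultaneously as the direction to the nearest vertex of a small polytope.

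The polytope is chosen after the run, which is why the algorithm must be deterministic. When $c_1$ is small, the instance can be fixed in advance.

**Theorem 2.6.** Let $d\ge2$, $L,R>0$ and $c_1=e^{-Cd^4}$ for a sufficiently large absolute constant $C$. Consider a randomized algorithm making fewer than $2^{d-1}$ local queries. There is an $f$ satisfying Assumptions 1.1 and 1.2 with $P=f-f^\star$, $c_2=0$ and $\tilde S\subseteq B_R$ such that, with probability at least $0.8$, every query has $f(x)-f^\star\ge c_1LR^2$.

Here $\mathcal L=O(d^4)$ at the stated accuracy. Hence no randomized $\mathrm{poly}(d,\mathcal L)$ bound holds for arbitrary $\tilde S$.

### 2.4 Examples of function classes

***Example 1.*** With $c_2>0$, Assumption 1.2 admits landscapes with several wells, such as the double well of Riabinin et al. (2025). If it holds with $m$ global minimizers, Corollary 2.3 reaches the level $c_2/c_1$ at a linear rate. No condition number is involved.

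***Example 2.*** Suppose the assumption holds with $\tilde S$ the orbit of one unknown solution under permutations of neurons, or under rotations of a matrix factor. Then $O(d^2\mathcal L)$ gradients suffice, although the orbit may be exponentially large or infinite. Thus the relevant size of $\tilde S$ is its description length.

***Example 3.*** For a network with polynomial activations, the zero-loss weights in $B_R$ form a semialgebraic family parametrized by the data. Whenever Assumptions 1.1 and 1.2 hold for this set, the last row of Corollary 2.3 applies.

***Example 4.*** Theorem 2.4 also covers the other deterministic examples of Riabinin et al. (2025). Since $\|\nabla f\|^2\le2Lf$, its function satisfies Assumption 1.2 with $\tilde S=S$, $c_1=1$, $c_2=0$ and each of
$$P=f+\tfrac\mu2d_S^2,\qquad P=\tfrac1{2L}\|\nabla f\|^2,\qquad P=f+\tfrac1{4L}\|\nabla f\|^2.$$
Items 1 and 2 give $\|\nabla f\|^2\ge2\mu f$. All three progress functions are therefore at least $\mu^2R^2/L$ at the first $m$ queries.

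### 2.5 Extension to the stochastic setting

**Problem formulation.** Let $f=\mathrm E[f_\xi]$. In the method, we replace $g^k$ by the average of $b$ fresh independent gradients $\nabla f_\xi(x^k)$.

**Assumption 2.7.** Each $f_\xi$ is $L$-smooth and satisfies $\|\nabla f_\xi\|\le2LR$ on $B_R$. It satisfies the inequality of Assumption 1.2 with common $c_1$, $c_2$, $\operatorname{proj}_{\tilde S}$ and its own $P_\xi\ge0$. Each $P_\xi$ is $G$-Lipschitz on $B_{3R}$, and $\mathrm E[P_\xi(x)^2]\le V(\mathrm E[P_\xi(x)])^2$ on $B_R$.

**Corollary 2.8.** Let Assumptions 1.3 and 2.7 hold. Put $\bar K=(d+1)\ln\mathcal N(\mathcal F,\alpha^2R)+1$ and take $b\ge8V\ln(10\bar K)$. The method stops within $\bar K$ iterations and, with probability at least $0.9$,
$$\min_k\mathrm E_\xi[P_\xi(x^k)]\le\frac{2c_2+36\alpha LR^2}{c_1}+4\alpha GR.$$

## 3 Limitations and Impact Statement

Our results are theoretical and concern query complexity for bounded $\tilde S$. The method stores an exponentially large net, and we do not give a polynomial-time implementation. A factor $d^2\mathcal L$ separates our upper and lower bounds for finite sets. We also leave open whether randomization can circumvent Theorem 2.4 when $P=f-f^\star$ and $c_1$ is constant.

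# Appendix

## A Proofs from Sections 2.1 and 2.2

### A.1 Proof of Lemma 2.1

We use two classical results.

- *Rado (1946).* For any $N$ points of $\mathbb R^d$, counted with multiplicity, there is a point $y$ in their convex hull such that every closed halfspace containing $y$ contains at least $N/(d+1)$ of them.
- *Kakutani (1941).* A set-valued map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $k=\lceil|\mathcal H|/(d+1)\rceil$. Let $a(x,g)$ be the $k$-th largest of the numbers $\max_{q\in\Pi_T(x)}\langle g,q\rangle$, $T\in\mathcal H$. Define
$$\mathcal C(x)=\{y\in B_R:\langle g,y\rangle\le a(x,g)\text{ for all }g\in\mathbb R^d\}.$$
This set is convex. Rado's theorem, applied to one point from each $\Pi_T(x)$, shows that it is nonempty.

Each $T$ is compact and $\Pi_T$ has closed graph, so each of the maxima is upper semicontinuous in $x$. The same holds for $a(\cdot,g)$, which is a finite maximum of finite minima of them. Hence $\mathcal C$ has closed graph. Any fixed point $x\in\mathcal C(x)$ has the required property. ∎

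### A.2 Proof of Theorem 2.2

Lemma 2.1 gives $|\mathcal H_{k+1}|\le(1-\frac1{d+1})|\mathcal H_k|$, which proves the bound on $K$.

Put $\delta=\alpha^2R$ and $\gamma=\alpha/L$. Choose $T\in\mathcal H_0$ within Hausdorff distance $\delta$ of $\tilde S$. Consider the iteration that deletes $T$, and drop the index $k$. There is $q\in\Pi_T(x)$ with $\langle g,x-q\rangle\le0$. Since $\nabla f$ vanishes on $\tilde S\subseteq B_R$, we have $\|g\|\le2LR$.

Choose $p\in\tilde S$ with $\|p-q\|\le\delta$, and let $p'=\operatorname{proj}_{\tilde S}(y)$. Then
$$\|x-p\|\le d_T(x)+\delta\le d_{\tilde S}(x)+2\delta\le\|x-p'\|+2\delta,$$
so $\|x-p\|^2-\|x-p'\|^2\le8R\delta$. Expanding $\|y-p'\|^2\le\|y-p\|^2$ with $y=x+\gamma g$ gives
$$\langle g,x-p'\rangle\le\langle g,x-p\rangle+\frac{4R\delta}{\gamma}\le2LR\delta+\frac{4R\delta}{\gamma}\le6\alpha LR^2.$$
Finally, $\|y-x\|\le2\alpha R$ and $\|y-p'\|\le4R$. Assumption 1.2 at $y$ therefore yields
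$$\begin{aligned}
c_1P(y)-c_2&\le\langle g,x-p'\rangle+\gamma\|g\|^2+\langle\nabla f(y)-g,y-p'\rangle\\
&\le(6+4+8)\alpha LR^2.\qquad∎
\end{aligned}$$

### A.3 Proof of Corollary 2.3

For $\delta\le R$, the ball $B_R$ has a $\delta$-dense subset of at most $(3R/\delta)^d$ points. Rounding the $m$ points, vertices or orbit representatives to this subset moves $\tilde S$ by at most $\delta$. Thus $\ln\mathcal N\le md\ln(3R/\delta)$ in the first three cases.

In the last case, cover $B_R$ by $J\le(6R/\delta)^d$ balls of radius $\delta/2$. Two sets that meet the same balls are within Hausdorff distance $\delta$. We use two results from Basu et al. (2006).

- By quantifier elimination, the condition that the set with parameter $\vartheta$ meets a given ball is determined by the signs of $(s\Delta)^{O(dr)}$ polynomials in $\vartheta$ of degree $\Delta^{O(d)}$.
- Any $M$ polynomials of degree at most $D$ in $r$ variables realize at most $(CMD)^r$ sign patterns.

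Hence $\ln\mathcal N=O\big(rd\ln(6R/\delta)+r^2d\ln(s\Delta)\big)$. Theorem 2.2 now gives all four bounds. ∎

## B Proofs from Section 2.3

Fix $n\ge1$. A number is *tame* if it depends only on $n$ and lies in $[e^{-Cn^4},e^{Cn^4}]$. The symbol $\Lambda$ denotes a tame upper bound that may change from line to line. It never depends on the random coefficients or on the parameters $\Gamma,\rho,\tau_0,\theta$ introduced below. We write $z_{>j}=(z_{j+1},\dots,z_n)$.

### B.1 A smooth maximum

Fix a random variable $X$ with mean $1$ and a smooth density supported in $(1/2,2)$. For $a,b\ge0$, put $M(a,b)=\mathrm E\max\{a,Xb\}$. This function is homogeneous of degree one and smooth away from the origin, with partial derivatives in $[0,1]$. It satisfies
$$\max\{a,b\}\le M(a,b)\le a+b,\qquad M(a,b)=\begin{cases}a,&a\ge2b,\\ b,&b\ge2a.\end{cases}$$

**Lemma B.1.** Let $a,b$ be nonnegative $C^1$ functions on a Euclidean space. Then $M(a,b)$ is $C^1$, and:

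1. If $\langle\nabla a,v\rangle\ge ca$ and $\langle\nabla b,v\rangle\ge cb$ at a point, then $\langle\nabla M(a,b),v\rangle\ge cM(a,b)$ there.
2. If $a$ and $b$ are $K$-smooth, then $M(a,b)$ is $CK$-smooth.

*Proof.* At a common zero of $a$ and $b$, the bound $M\le a+b$ shows that $M(a,b)$ has gradient zero. Elsewhere $\|\nabla M(a,b)\|\le\|\nabla a\|+\|\nabla b\|$, so the gradient is continuous. Item 1 follows from Euler's identity $M=a\,\partial_aM+b\,\partial_bM$.

For item 2, the second derivatives of $M$ are bounded by $C/(a+b)$, while $\|\nabla a\|^2\le2Ka$ and $\|\nabla b\|^2\le2Kb$. By the chain rule, $\nabla M(a,b)$ is locally $CK$-Lipschitz where $a+b>0$. It is continuous and vanishes elsewhere, so it is globally $CK$-Lipschitz. ∎

We also use the following consequence of convexity. If a differentiable $k$ is the square of a nonnegative convex function and $k(p)=0$, then
$$\langle\nabla k(w),w-p\rangle\ge2k(w).\tag{1}$$

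### B.2 Nested valleys

Fix a smooth $\varphi\ge0$ with compact support in $(-1,1)$ whose integer translates sum to $1$. Set
$$C_0=\max\{1,2\|\varphi'\|_\infty\},\qquad\eta=\frac1{20n4^n},\qquad\ell_j=\Big(\frac{\eta}{8C_0n2^n}\Big)^{n-j}\quad(0\le j\le n).$$
Let the coefficients $U_{j,k}$ be independent and uniform on $[-1,1]$. For $1\le j\le n$, define
$$A_j(z_{>j})=\sum_{k\in\mathbb Z^{n-j}}U_{j,k}\prod_{i>j}\varphi(z_i/\ell_j-k_i),\qquad Q_j(z)=z_j-A_j(z_{>j}).$$
In particular, $A_n$ is a single coefficient. We have $|A_j|\le1$ and $|\partial_iA_j|\le C_0/\ell_j$. Hence $Q_j$ is $(C_0n/\ell_j)$-Lipschitz in $z_{\ge j}$ for the maximum norm.

Put $\Lambda_0=C_0n/\ell_1$ and
$$R_j=(50n\Lambda_0)^{n+1-j},\qquad\|z\|_*^2=\sum_{j=1}^n\frac{z_j^2}{R_j^2},\qquad\nu=\frac{\eta^2}{20nR_1^2},\qquad\varepsilon_0=\nu^n\eta^2.$$
Then $R_1=e^{O(n^3)}$, and all these numbers are tame. Define
$$H_n(q)=q_n^2,\qquad H_j(q)=M\big(q_j^2,\nu H_{j+1}(q)\big),\qquad h=H_1\circ Q.$$
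Each $H_j$ is homogeneous of degree two and at most $\|q\|^2$. The function $H_1$ is smooth away from $0$, is $C^n$-smooth by Lemma B.1 (that is, its gradient has Lipschitz constant $C^n$), and satisfies $H_1(q)\ge\nu^n\|q\|_\infty^2$. On $\{\|z\|_*\le7\}$, both $h$ and $\nabla h$ therefore have tame bounds and tame Lipschitz constants.

**Lemma B.2.** There is a smooth $\beta:\mathbb R^n\to\mathbb R^n$, with $\beta_j$ depending only on $\zeta_{>j}$, such that $\zeta\mapsto z=\zeta+\beta(\zeta)$ is a bijection and
$$\langle\nabla h(z),\zeta\rangle=2h(z),\qquad\|\beta(\zeta)\|_*\le\frac{1+\|\zeta\|_*}{50},\qquad\|\zeta\|^2\le\Lambda h(z).\tag{2}$$
The first two derivatives of $\beta$ are bounded by $\Lambda$ on $\{\|\zeta\|_*\le4\}$.

*Proof.* For $j=n,\dots,1$, define recursively
$$\beta_j=A_j(z_{>j})-\sum_{i>j}\zeta_i\,\partial_iA_j(z_{>j}),\qquad z_j=\zeta_j+\beta_j.$$
The map $\zeta\mapsto z$ is triangular with unit diagonal, so it is bijective. By construction, $Q'(z)\zeta=Q(z)$. Euler's identity for $H_1$ gives the first claim of (2).

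The second follows from $|\beta_j|\le\Lambda_0R_{j+1}(1+\|\zeta\|_*)$, where $R_{n+1}=1$. Back substitution gives $\|\zeta\|_\infty\le(1+\Lambda_0)^n\|Q(z)\|_\infty$, which proves the third.

As a function of $(z_{>j},\zeta_{>j})$, the expression for $\beta_j$ has its first two derivatives bounded by $e^{O(n^3)}$ when $\|\zeta\|_*\le4$. Each level of the recursion thus multiplies the bound on first derivatives by $e^{O(n^3)}$, giving a tame bound $K_1$. Each level replaces the bound $K_2$ on second derivatives by $e^{O(n^3)}(K_2+K_1^2)$, which is also tame after $n$ levels. ∎

**Lemma B.3.** Suppose an algorithm, possibly randomized, makes at most $N<2^n$ local queries to $h$, all in $\{\|z\|_*\le2\}$. With probability at least $0.9$, every query satisfies $h(z)\ge\varepsilon_0$.

*Proof.* We answer a query $z$ by *visiting* levels $j=1,2,\dots$ in order. A visit to level $j$ discloses all $U_{j,k}$ with $\|z_{>j}/\ell_j-k\|_\infty<1$. There are at most $2^n$ of them, and they determine $Q_j$ near $z$. If $|Q_j(z)|\le\eta$, the query *solves* level $j$ and we continue. Otherwise we stop.

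On the query region, $\|Q\|^2\le9nR_1^2$. If we stop at level $j<n$, then $Q_j^2>2\nu H_{j+1}(Q)$, so $H_j(Q)=Q_j^2$ near $z$. In all cases the disclosed coefficients determine the germ of $h$.

Call a visit *fresh* if none of its coefficients was disclosed earlier. One of them has weight at least $2^{-n}$ in $A_j(z_{>j})$. Given the past, a fresh visit therefore has $|Q_j(z)|\le2\eta$ with probability at most $2^{n+1}\eta$. There are at most $n2^n$ visits. With probability at least $0.9$, all fresh visits have $|Q_j(z)|>2\eta$. We work on this event.

*Claim.* If a query $z$ solves levels $1,\dots,j$, then at least $2^j$ queries $z'$ satisfy $\|z'_{>j}-z_{>j}\|_\infty\le4N\ell_j$.

For $j=0$, take $z'=z$. Let $j\ge1$. A visit to level $j$ that is not fresh shares a coefficient with an earlier one, so the two queries are within $2\ell_j$ in the coordinates $>j$. Tracing back from $z$, we reach a query $\bar z$ with a fresh visit to level $j$ and $\|\bar z_{>j}-z_{>j}\|_\infty\le2N\ell_j$. Since $|Q_j(\bar z)|>2\eta$ and $|Q_j(z)|\le\eta$,
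$$\|\bar z_{\ge j}-z_{\ge j}\|_\infty>\frac{\eta\ell_j}{C_0n}>8N\ell_{j-1}.$$
Both $z$ and $\bar z$ solve levels $1,\dots,j-1$. By this inequality, the two sets of $2^{j-1}$ queries supplied by induction are disjoint. All their members are within $2N\ell_j+4N\ell_{j-1}\le4N\ell_j$ of $z$ in the coordinates $>j$. This proves the claim.

Since $N<2^n$, no query solves all levels. Every query thus has $\|Q(z)\|_\infty>\eta$, and so $h(z)\ge\varepsilon_0$. ∎

### B.3 Proof of Theorem 2.4

We construct an $L_0$-smooth function on $\mathbb R^{n+2}$ with $L_0=e^{O(n^5)}$ and $S\subseteq B_1$. Adding the squared norm of any further coordinates and passing to $(LR^2/L_0)f(\cdot/R)$ then gives the theorem.

Set $\kappa=4^{-n-1}$. We use tame parameters $\Gamma,\rho,\tau_0,\theta$, fixed in this order before the run. Step 4 specifies $\Gamma\ge1$ and $\rho\le\kappa/300$. The number $\tau_0$, and then $\theta$, is taken small enough for the estimates below.

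Let $a_j=\theta^{n+1-j}$ and $D=\operatorname{diag}(a_1,\dots,a_n)$. For $w=(x,t)\in\mathbb R^n\times\mathbb R^2$, define
$$\|w\|_*^2=\|D^{-1}x\|_*^2+\|t\|^2,\qquad\hat h(w)=h(D^{-1}x),\qquad o(w)=\Gamma(\|w\|_*-1)_+^2.$$
For small $\theta$, we have $\|w\|\le\|w\|_*$.

Run the algorithm for $m$ queries. Answer an *inner* query, meaning one with $\|w\|_*\le2$, by the germ of $M(\hat h,o)$. Answer any other query by the germ of $o$. If there is no inner query, append the query $0$. By Lemma B.3, we can fix the coefficients so that the distinct inner queries $w_i=(Dz_i,t_i)$, $1\le i\le N\le m$, all satisfy $\hat h(w_i)\ge\varepsilon_0$. It remains to build a suitable $f$ that gives these answers.

**Step 1: a center in general position.** Project the points $w_i$, and the lines through pairs of them, to the $t$-plane. Their $\kappa$-neighborhoods cover area at most $2\kappa N^2<\pi/4$ of the disc of radius $1/2$. Hence there is $c=(0,t^*)$ with $\|t^*\|\le1/2$ at distance at least $\kappa$ from all these points and lines.

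Let $\|p-c\|\le\kappa/2$. The triangle $p,w_i,w_j$ has height at least $\kappa/2$ over the side $w_iw_j$, and its other sides have length at most $3$. Computing its area in two ways gives
$$\|w_i-w_j\|\le\frac{18}{\kappa}\left\|\frac{w_i-p}{\|w_i-p\|}-\frac{w_j-p}{\|w_j-p\|}\right\|.\tag{3}$$

**Step 2: the rescaled field $\beta$ is almost a gradient.** Define
$$\Psi(D\zeta)=\sum_ja_j^2\zeta_j\beta_j(\zeta),\qquad\tilde\beta(\zeta)=D^{-1}\nabla\Psi(D\zeta).$$
Since $\beta_j$ depends only on $\zeta_{>j}$,
$$\tilde\beta_k=\beta_k+\sum_{j<k}\frac{a_j^2}{a_k^2}\zeta_j\partial_k\beta_j,\qquad\partial_{x_k}\partial_{x_l}\Psi=\sum_j\frac{a_j^2}{a_ka_l}\partial_k\partial_l(\zeta_j\beta_j).$$
A term of the last sum vanishes unless $j\le k,l$ and $(k,l)\ne(j,j)$. In that case $a_j^2/(a_ka_l)\le\theta$. On $\{\|\zeta\|_*\le4\}$, we obtain
$$\|\tilde\beta-\beta\|,\ \ |\Psi|,\ \ \|\nabla\Psi\|,\ \ \|\nabla^2\Psi\|\ \le\Lambda\theta,\qquad\|\tilde\beta\|_*\le\tfrac15.\tag{4}$$

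**Step 3: the polytope.** Join $i$ and $j$ when $\|w_i-w_j\|\le\tau_0$, and call the connected components *clusters*. For each cluster, let $r\in[\kappa,3]$ be the distance from $c$ to one of its members.

Fix $i$, with cluster radius $r$. For $\|\zeta\|_*\le4$, put $v(\zeta)=w_i-c-(D\tilde\beta(\zeta),0)$. Clusters have diameter at most $N\tau_0$, so (4) gives
$$\big|\,\|v(\zeta)\|/r-1\big|\le\Lambda(\tau_0+\theta)\le0.01.\tag{5}$$
The continuous map $\zeta\mapsto r(z_i-\tilde\beta(\zeta))/\|v(\zeta)\|$ therefore sends $\{\|\zeta\|_*\le4\}$ into itself. By Brouwer's theorem it has a fixed point $\zeta^i$. Let $u_i=v(\zeta^i)/\|v(\zeta^i)\|$. The $x$-part of $u_i$ equals $D\zeta^i/r$.

On the convex set $\{u:\|u\|\le1,\ \|rD^{-1}u_x\|_*\le4\}$, where $u_x$ is the $x$-part of $u$, define
$$\psi(u)=\frac{\Psi(ru_x)}r,\qquad b(u)=\psi(u)-\langle\nabla\psi(u),u\rangle,\qquad e(u)=\nabla\psi(u)+b(u)u.$$
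These functions depend only on the cluster. By (4), the quantities $\|\nabla^2\psi\|$, $|b|$, $\|e\|$ and the Lipschitz constant of $e$ are at most $\Lambda\theta$. Set
$$e_i=e(u_i),\qquad p_i=c+\rho u_i+e_i,\qquad T=\{p_1,\dots,p_N\},\qquad S=\operatorname{conv}T.$$
Since $\nabla\psi(u_i)=(D\tilde\beta(\zeta^i),0)$, we have
$$w_i-p_i=s_iu_i,\qquad s_i=\|v(\zeta^i)\|-\rho-b(u_i)\ge0.97r.$$
Also $\|p_i-c\|\le2\rho$. As $\|u_i\|_*\le5/\kappa$, we have $\|p_i\|_*\le\frac12+\frac15+\frac{10\rho}{\kappa}\le1$. Both bounds extend to $S$ by convexity.

*The gradient aims at $p_i$.* The fixed-point equation, (4) and (5) give $\|z_i-\zeta^i-\beta(\zeta^i)\|\le\Lambda(\tau_0+\theta)$. By (2) and $h(z_i)\ge\varepsilon_0$,
$$\langle\nabla\hat h(w_i),w_i-p_i\rangle=\frac{s_i}r\langle\nabla h(z_i),\zeta^i\rangle\ge0.97\big(2h(z_i)-\Lambda(\tau_0+\theta)\big)\ge1.9\,\hat h(w_i).\tag{6}$$

*The point $p_i$ is nearest to $w_i$.* We claim that, for all $i,j$,
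$$\|e_i-e_j\|\le\rho\|u_i-u_j\|,\qquad|\langle u_i,e_i-e_j\rangle|\le\frac\rho4\|u_i-u_j\|^2.\tag{7}$$
Within one cluster, the first bound follows from the Lipschitz estimate for $e$. The second follows from Taylor's theorem and the identity
$$\langle u_i,e_i-e_j\rangle=\psi(u_i)-\psi(u_j)-\langle\nabla\psi(u_j),u_i-u_j\rangle+\tfrac12b(u_j)\|u_i-u_j\|^2.$$
For different clusters, $\|w_i-w_j\|>\tau_0$. Each $u_i$ is within $\Lambda\theta$ of the unit vector from $c$ to $w_i$, so (3) gives $\|u_i-u_j\|\ge\kappa\tau_0/20$. Since $\|e_i-e_j\|\le\Lambda\theta$, (7) again holds for small tame $\theta$.

By (7), we have $\langle u_i,p_i-p_j\rangle\ge\frac\rho4\|u_i-u_j\|^2$ and $\|p_i-p_j\|\le2\rho\|u_i-u_j\|$. Therefore
$$\langle u_i,p_i-p\rangle\ge\frac{\|p_i-p\|^2}{16\rho}\tag{8}$$
for all $p\in T$. The points $p$ satisfying (8) form a ball, so (8) holds for all $p\in S$.

**Step 4: interpolation.** Fix a closed $\tilde S$ with $T\subseteq\tilde S\subseteq S$. In this step and the next, $p$ denotes any point of $\Pi_{\tilde S}(w)$.

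On $\{\|w\|_*\le3\}$, both $\hat h$ and $\nabla\hat h$ are $\Lambda\theta^{-2n}$-Lipschitz. By (6), there is $\sigma=e^{-O(n^5)}$, with $\sigma\le\kappa/2$, such that
$$\varepsilon_0/2\le\hat h(w)\le\Lambda,\qquad\langle\nabla\hat h(w),w-p_i\rangle\ge1.8\,\hat h(w)\qquad\text{if }\|w-w_i\|\le\sigma.\tag{9}$$

Let $\tau=e^{-O(n^5)}$ be sufficiently small, with $\tau\le\kappa\sigma/200$. Put
$$\Omega=\{w:\|w-c\|>\kappa/8\},\qquad\mathcal C_i=\{p_i+su\in\Omega:\ s>0,\ \|u\|=1,\ \|u-u_i\|\le2\tau\}.$$
For $w=p_i+su\in\mathcal C_i$, the inequality $\|w-p\|\le\|w-p_i\|$ implies $\langle u,p_i-p\rangle\le0$. Then (8) gives $\|p_i-p\|^2/(16\rho)\le2\tau\|p_i-p\|$, that is,
$$\|p-p_i\|\le32\rho\tau.\tag{10}$$

Fix a smooth nondecreasing $\phi:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$ and locally constant outside $[-1,1]$. Let $\phi_i(s)=s_i+\sigma\phi((s-s_i)/\sigma)$. Define $G_0(w)=\|w-c\|^{1.8}$ on $\Omega$, and
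$$G_i(p_i+su)=\Big(\frac{s}{\phi_i(s)}\Big)^{1.8}\hat h\big(p_i+\phi_i(s)u\big)\qquad\text{on }\mathcal C_i.$$
The argument of $\hat h$ is within $\sigma$ of $w_i$. By (9), $G_i/s^{1.8}$ is nondecreasing in $s$, so $\langle\nabla G_i,w-p_i\rangle\ge1.8G_i$. Moreover $\|\nabla G_i\|\le e^{O(n^5)}G_i$, with a bound independent of $\tau$. For small $\tau$, (10) now gives
$$\langle\nabla G_i(w),w-p\rangle\ge1.7\,G_i(w).\tag{11}$$
This also holds for $G_0$, because $\|p-c\|\le2\rho\le\kappa/150$.

Since $\phi_i\in[\kappa/2,4]$ and $s/\|w-c\|\in[0.9,1.1]$, (9) provides a tame $\Lambda_1\ge1$ with
$$G_0/\Lambda_1\le G_i\le\Lambda_1G_0\qquad\text{on }\mathcal C_i.$$
This $\Lambda_1$ depends only on $\varepsilon_0$, $\kappa$ and the bound for $h$. It is therefore available before $\Gamma,\rho,\tau_0,\theta$ are chosen. We take $\Gamma=18(\Lambda_1+1)$ and $\rho=\kappa/(C4^n\Lambda_1^2)$, with $C$ large.

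Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. On $\Omega$, set $\chi_0=1$, $\chi_i(p_i+su)=\chi(\|u-u_i\|/\tau)$, and
$$\pi_i=\chi_i\prod_{j>i}(1-\chi_j),\qquad G=\sum_{i=0}^N\pi_iG_i.$$
The weights $\pi_i$ sum to $1$. For $i\ge1$, we have $\langle\nabla\chi_i,w-p_i\rangle=0$ and $\|\nabla\chi_i\|\le C/(\kappa\tau)$. Hence (10) gives $|\langle\nabla\chi_i,w-p\rangle|\le C\rho/\kappa$, a bound in which $\tau$ has cancelled. With (11) and the choice of $\rho$, this yields
$$\langle\nabla G(w),w-p\rangle\ge\Big(1.7-\frac{CN^2\Lambda_1^2\rho}{\kappa}\Big)G(w)\ge\tfrac32G(w)\qquad\text{on }\Omega.\tag{12}$$

Finally, $G=\hat h$ near each $w_j$. Indeed, $\chi_j=1$ there, so $\pi_0=0$. If $w_j\notin\mathcal C_i$, then $\pi_i=0$ near $w_j$. If $w_j\in\mathcal C_i$, then (3) with the point $p_i$ gives $\|w_i-w_j\|\le36\tau/\kappa<\sigma/4$. In that case $\phi_i(s)=s$ and $G_i=\hat h$ near $w_j$ in $\mathcal C_i$.

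**Step 5: the function.** Let $\omega$ be a smooth nondecreasing function of $\|w-c\|$ that equals $0$ up to $\kappa/4$ and $1$ from $\kappa/2$ on. Extend $\omega G$ by zero and define
$$f=M\Big(M\big(\omega G,\ \tfrac{\varepsilon_0}{20}d_S^2\big),\ o\Big).$$

*Smoothness.* The Hessian of $\omega G$ is bounded by $e^{O(n^5)}$. On $B_{10}$ this follows from the chain rule. Outside $B_{10}$, each $\phi_i$ is constant, so every term is a distance to the power $1.8$ times functions of directions, and its Hessian decays. The functions $d_S^2$ and $o$ are also $e^{O(n^5)}$-smooth. By Lemma B.1, so is $f$.

*Item 1.* All three ingredients vanish on $S$, and $f\ge\varepsilon_0d_S^2/20$.

*Item 2.* Since $\|p-c\|\le2\rho$, we have $\langle\nabla\omega,w-p\rangle\ge0$. Thus (12) holds for $\omega G$ everywhere. It holds for $d_S^2$ and $o$ by (1), and hence for $f$ by Lemma B.1.

*Item 3.* Near an inner query, $\omega G=\hat h>2\cdot\varepsilon_0d_S^2/20$, so $f=M(\hat h,o)$. If $\|w\|_*\ge2$, then $\|w-c\|$ and $d_S(w)$ are at most $3(\|w\|_*-1)$. The inner smooth maximum is then at most $9(\Lambda_1+1)(\|w\|_*-1)^2=o/2$, so $f=o$.

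The function $f$ therefore reproduces every answer, and the algorithm makes the same $m$ queries on it. Each of them has $f\ge\varepsilon_0$. ∎

### B.4 Proof of Theorem 2.6

Let $n=d-1$ and $k(z)=(\|z\|_*-1)_+^2$. Since $h(z)\le(R_1\|z\|_*+\sqrt n)^2$, there is a tame $\Lambda_2\ge1$ with $2h\le\Lambda_2\max\{1,k\}$. Put $\bar h=M(h/\Lambda_2,k)$. Then $\bar h=k$ for $\|z\|_*\ge2$, and $\bar h\le3/2$ otherwise.

Cutting $h$ off smoothly between $\|z\|_*=2$ and $\|z\|_*=3$ does not change $\bar h$. By Lemma B.1, $\bar h$ is therefore $K$-smooth for a tame $K$.

If $\|z\|_*\le6$ and $z=\zeta+\beta(\zeta)$, then (2) gives $\|\beta(\zeta)\|_*\le1$. By (1), (2) and Lemma B.1, we get $\langle\nabla\bar h(z),\zeta\rangle\ge2\bar h(z)$. As $\|\zeta\|^2\le\Lambda\bar h(z)$, it follows that
$$\|\nabla\bar h(z)\|^2\ge\bar h(z)/\Lambda\qquad\text{for }\|z\|_*\le6.\tag{13}$$

**The instance.** Let $\kappa=\min\{1/(2K),2^{-n}/30\}$, and draw $t^*$ uniformly from $[-1,1]$, independently of $h$. For $w=(z,t)\in\mathbb R^{n+1}$, write $\|w\|_*^2=\|z\|_*^2+t^2$. Let $\omega$ be a smooth nondecreasing function of $|t-t^*|$ that equals $0$ up to $2\kappa$ and $1$ from $3\kappa$ on. Define
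$$o=50(\|w\|_*-5)_+^2,\qquad f=M(\omega\bar h,o),\qquad\tilde S=\Big\{w:\frac{(t-t^*)^2}{\kappa^2}+\frac{\bar h(z)}9\le1\Big\}.$$
The set $\tilde S$ is nonempty, compact and contained in $\{\|w\|_*\le5\}$. The nonnegative function $f$ vanishes on it. We have $f=o$ for $\|w\|_*\ge6$. The same cutoff argument shows that $f$ has a tame smoothness constant.

**Assumption 1.2.** By (1) and Lemma B.1, it suffices to verify the inequality for $\omega\bar h$ at points with $\|w\|_*\le6$ and $|t-t^*|>2\kappa$. Let $p=(z',t')\in\Pi_{\tilde S}(w)$. Then $\langle\nabla\omega,w-p\rangle\ge0$, so we only need to bound $\langle\nabla\bar h(z),z-z'\rangle$ from below.

The constraint defining $\tilde S$ is active at $p$. Its gradient there is nonzero, since $t'=t^*$ would force $\|z'\|_*=4$. Hence there is $\lambda\ge0$ with
$$z-z'=\lambda\nabla\bar h(z'),\qquad t-t'=18\lambda(t'-t^*)/\kappa^2.$$
From $|t-t'|\ge\kappa\ge|t'-t^*|$, we obtain $\lambda\ge\kappa^2/18$.

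- Suppose $\|z'\|_*\le3$. Then $\bar h(z')\le4$, so $|t'-t^*|\ge\kappa/2$. Since $|t-t'|\le8$, we get $\lambda\le\kappa$. Thus $\|\nabla\bar h(z)-\nabla\bar h(z')\|\le\frac12\|\nabla\bar h(z')\|$, and
$$\langle\nabla\bar h(z),z-z'\rangle\ge\frac\lambda2\|\nabla\bar h(z')\|^2\ge\frac{2\lambda}9\|\nabla\bar h(z)\|^2.$$
- Suppose $\|z'\|_*>3$. Convexity gives $k(z)\ge k(z')>4$, so $\bar h=k$ near both points. Monotonicity of $\nabla k$ gives $\langle\nabla\bar h(z),z-z'\rangle\ge\lambda\|\nabla\bar h(z')\|^2$. Here $\bar h(z')>4$ and $\bar h(z)\le25$.

In both cases, (13) gives $\langle\nabla\bar h(z),z-z'\rangle\ge\bar h(z)/\Lambda$. Assumption 1.2 thus holds with a tame $c_1$.

**Hardness.** Run the algorithm on $f_0=M(\bar h,o)$, which does not depend on $t^*$. Queries with $\|z\|_*>2$ reveal nothing about $h$ and have $f_0\ge1$. By Lemma B.3, with probability at least $0.9$ all queries have $f_0\ge\varepsilon_0/\Lambda_2$.

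The probability that some query has $|t-t^*|\le3\kappa$ is at most $3\kappa2^n\le0.1$. Outside this event, the runs on $f$ and $f_0$ coincide. With probability at least $0.8$, every query therefore has $f\ge\varepsilon_0/\Lambda_2$. By averaging, this holds for some fixed $h$ and $t^*$. All parameters are tame, so rescaling to the given $L$ and $R$ finishes the proof. ∎

## C Proofs from Section 2.5

### C.1 Proof of Corollary 2.8

Lemma 2.1 holds for every $g$, so the bound on the number of iterations is unchanged. Let $\hat P_k$ be the average of $P_\xi$ over batch $k$. The argument of Appendix A.2 applies to the average of the $f_\xi$ in the iteration that deletes $T$. It gives $c_1\hat P_k(y^k)\le c_2+18\alpha LR^2$, and hence
$$\hat P_k(x^k)\le\frac{c_2+18\alpha LR^2}{c_1}+2\alpha GR.$$

For independent nonnegative $X_i$ and $t>0$, Maurer (2003) proves
$$\Pr\Big[\sum_iX_i\le\sum_i\mathrm EX_i-t\Big]\le\exp\Big(-\frac{t^2}{2\sum_i\mathrm EX_i^2}\Big).$$
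The point $x^k$ is chosen before batch $k$ is drawn. Given the past, the event $\hat P_k(x^k)<\frac12\mathrm E_\xi[P_\xi(x^k)]$ therefore has probability at most $e^{-b/(8V)}\le1/(10\bar K)$. A union bound over the iterations completes the proof. ∎
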